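\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pset}{\mathcal P}
\newcommand{\Dset}{\mathcal D}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Iset}{\mathcal I}
\newcommand{\Rset}{\mathcal R}
\newcommand{\Vset}{\mathcal V}
\newcommand{\Fset}{\mathcal F}
\newcommand{\Gbar}{\overline G}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\title{Short-Duration Limits and Convergence Rates of Controllability Allocation Scores for Arbitrary Waveforms}
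\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Waveform-based controllability allocation scores (CASs) are optimal probabilities for selecting input directions in randomized interventions of duration $\delta$. Their limit as $\delta\downarrow0$ is known when the candidates whose waveforms have nonzero area can control all outputs. We remove this condition and obtain convergence rates. We assume only that the problem is feasible for one duration and that the starting-time distributions converge weakly to distributions with densities. Optimizers need not be unique. The first nonzero waveform moments split the output space into layers, which determine explicit limiting problems. Under uniform timing, both scores lie within $O(\delta)$ of their limiting optimal sets on the simplex. On polytopes, the rates are $O(\delta)$ for the volumetric score and $O(\delta^{2/3})$ for the average-energy score. All these rates are attained. On the simplex, a backward recursion also gives the leading term of the average-energy allocation in every layer. If there are several layers, the finite-trial mean-square error of this allocation diverges, while that of the volumetric allocation stays bounded.
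\end{abstract}

\section{Introduction}

Controllability allocation scores (CASs) \cite{SatoCAS} extend controllability scores \cite{SatoTerasaki} to prescribed input directions and target outputs. The data are a system matrix $A\in\R^{n\times n}$, candidate directions $B_0=[b_1\ \cdots\ b_m]$, a full-row-rank output matrix $C\in\R^{r\times n}$, and a horizon $T>0$. An allocation $p$ is taken from a nonempty compact convex subset $\Pset$ of the probability simplex $\Delta_m$ and produces the Gramian
\[
W(p,T):=\sum_{i=1}^m p_i\int_0^T h_i(t)h_i(t)^\top\dd t,
\]
where $h_i(t):=Ce^{A(T-t)}b_i$. The volumetric score (V-CAS) and the weighted average-energy score (AE-CAS) minimize
\[
\phi_V(X):=-\log\det X,\qquad \phi_A(X):=\tr(QX^{-1})
\]
at $X=W(p,T)\succ0$, where $Q\succ0$ is the second-moment matrix of the target.

Sato \cite{Sato} interpreted $p_i$ as the probability that a trial applies a waveform $\psi_i$ of duration $\delta$ along $b_i$. This replaces $W(p,T)$ by a normalized waveform-response Gramian $\Gbar_\delta(p)$. When the starting-time densities converge in $L^1$, \cite[Thm.~2]{Sato} shows that $\Gbar_\delta$ tends uniformly to a Gramian $\Gbar_0$ in which candidate $i$ carries the efficiency $\gamma_i=(\int_0^1\psi_i)^2$. It also shows that accumulation points of optimal allocations are optimal for $\Gbar_0$, provided that
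\begin{equation}
\Gbar_0(p)\succ0\quad\text{for some }p\in\Pset.
\label{eq:old}
\end{equation}

However, \eqref{eq:old} fails whenever a candidate with a zero-area waveform is needed to control the outputs. Such waveforms are standard in electrical neural stimulation, where pulses are charge balanced to limit tissue and electrode damage \cite{Merrill}. If all waveforms are balanced, then $\Gbar_0=0$. If waveform types are mixed, the eigenvalues of $\Gbar_\delta$ can have different orders in $\delta$, and then no scalar normalization gives a nonsingular limit. Even under \eqref{eq:old}, the theorem gives no rate for the allocations.

Several studies treat related limits. For $T\to\infty$, Umezu and Sato \cite{Umezu} scaled the Gramian blockwise and obtained, by epi-convergence, a volumetric limit involving all blocks and an average-energy limit involving one block. Our scaling follows this idea, and the same contrast appears here. Tr\'elat and Zuazua \cite{TZ} analyzed Gramians along Krylov flags as $T\downarrow0$. Inoue and Sato \cite{Inoue} bounded allocation errors for a nonsingular limit whose Gramian map distinguishes allocations. Yamada and Sato \cite{Yamada} proved local Lipschitz dependence on a Hurwitz matrix $A$ for nodewise inputs, where that map is also injective. In our setting, the limit may be singular, the Gramian map need not be injective, and indispensable candidates may receive vanishing probabilities.

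Assuming feasibility for one duration and weak convergence of the starting-time distributions to distributions with densities, we prove the following results.
\begin{enumerate}
\item We identify the limiting problems for arbitrary waveforms, without \eqref{eq:old}, and prove convergence to their optimal sets. When $\Pset$ is a polytope, we obtain rates that require no uniqueness assumption (Theorem~\ref{thm:main} and Table~\ref{tab:rates}).
\item For $\Pset=\Delta_m$, we determine the leading term of both scores in every output layer, including layers whose probabilities tend to zero (Theorem~\ref{thm:simplex}).
\item For $\Pset=\Delta_m$ and at least two layers, we find the exact order at which the finite-trial error of the AE-CAS diverges. The error of the V-CAS remains bounded for every $\Pset$ (Corollary~\ref{cor:mse}).
\end{enumerate}

\begin{table}[t]
\caption{Distance to the limiting optimal set under uniform timing. The rates in the first two rows are attained.}
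\label{tab:rates}
\centering
\begin{tabular}{lcc}
\toprule
Allocation set $\Pset$ & V-CAS & AE-CAS\\
\midrule
Simplex & $O(\delta)$ & $O(\delta)$\\
Polytope & $O(\delta)$ & $O(\delta^{2/3})$\\
Compact convex set & $o(1)$ & $o(1)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} recalls the intervention model and constructs the layers. Section~\ref{sec:limit} proves the limit theorems. Section~\ref{sec:examples} shows that the rates are sharp, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:}
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_{\rm F}$ for the Frobenius norm, and $\ip{\cdot}{\cdot}$ for the Euclidean or trace inner product. The range and pseudoinverse of $X$ are $\ran X$ and $X^+$, and $\one$ is the all-ones vector. Estimates involving $\delta$ hold for all sufficiently small $\delta>0$. Their constants, written $O(\cdot)$ or $K$, may depend on the fixed problem data but not on $\delta$ or on the choice of optimizer. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

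\section{Randomized Interventions with Arbitrary Waveforms}
\label{sec:model}

\subsection{Waveform-Based Allocation Problem}

We use the protocol of \cite[Sec.~II]{Sato}. Each candidate has a fixed real waveform $\psi_i\in L^2([0,1])$ of unit norm. For $0<\delta<T$, a trial selects $i$ with probability $p_i$ and draws a starting time $s$ from a density $q_{i,\delta}$ supported in $[0,T-\delta]$. It then applies a multiple of $\psi_i((t-s)/\delta)$ along $b_i$ during $[s,s+\delta]$. The normalized response kernel and Gramians are
\begin{align*}
\bar k_i^\delta(s)&:=\int_0^1h_i(s+\delta v)\psi_i(v)\dd v,\\
\Gbar_{\delta,i}&:=\int_0^{T}q_{i,\delta}(s)\bar k_i^\delta(s)\bar k_i^\delta(s)^\top\dd s,
\end{align*}
and $\Gbar_\delta(p):=\sum_ip_i\Gbar_{\delta,i}$. Let $\Dset_\delta:=\{p\in\Pset:\Gbar_\delta(p)\succ0\}$.

For $p\in\Dset_\delta$, the least expected input energy that produces the mean output change $\eta$ is $\delta^{-1}\eta^\top\Gbar_\delta(p)^{-1}\eta$. Under the minimizing policy, the trial $(i,s)$ changes the terminal output by
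\begin{equation}
D=\bar k_i^\delta(s)\bar k_i^\delta(s)^\top\Gbar_\delta(p)^{-1}\eta.
\label{eq:D}
\end{equation}
The waveform-based scores are
\begin{equation}
p_{\nu,\delta}\in\argmin_{p\in\Dset_\delta}\phi_\nu(\Gbar_\delta(p)),\qquad\nu\in\{V,A\}.
\label{eq:problem}
\end{equation}

Two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\Dset_\delta\ne\varnothing$ for at least one $\delta\in(0,T)$.
\item[(A2)] There are probability densities $q_{i,0}$ on $[0,T]$ such that, as $\delta\downarrow0$,
\[
\omega_\delta:=\max_i\int_0^T\Bigl|\int_0^t(q_{i,\delta}-q_{i,0})\dd s\Bigr|\dd t\to0.
\]
\end{itemize}
Without (A1), problem \eqref{eq:problem} is never feasible. The quantity $\omega_\delta$ is a Wasserstein distance, so (A2) means weak convergence. It is at most $T$ times the $L^1$ error used in \cite{Sato}. We set
\[
\rho_\delta:=\delta+\omega_\delta.
\]
Uniform timing, $q_{i,\delta}=1/(T-\delta)$, gives $\rho_\delta=3\delta/2$.

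We delete every candidate whose probability is zero throughout $\Pset$. By convexity, we can then fix $p^\circ\in\Pset$ with all entries positive.

\subsection{Waveform Orders}

Define the moments and the \emph{order} of $\psi_i$ by
\[
\mu_{ij}:=\frac1{j!}\int_0^1v^j\psi_i(v)\dd v,\quad
d_i:=\min\{j\ge0:\mu_{ij}\ne0\}.
\]
The order is finite because polynomials are dense in $L^2([0,1])$. Expanding the entire function $h_i$ gives $\bar k_i^\delta=\delta^{d_i}\kappa_i^\delta$ and $\Gbar_{\delta,i}=\delta^{2d_i}H_{\delta,i}$, where, for $0\le\delta<T$,
\begin{align}
\kappa_i^\delta(s)&:=\sum_{j\ge d_i}\delta^{j-d_i}\mu_{ij}h_i^{(j)}(s),\label{eq:kappa}\\
H_{\delta,i}&:=\int_0^Tq_{i,\delta}(s)\kappa_i^\delta(s)\kappa_i^\delta(s)^\top\dd s.\nonumber
\end{align}
Put $H_i:=H_{0,i}$ and $\Rset_i:=\operatorname{span}\{CA^jb_i:j\ge d_i\}$. The next lemma shows that the later terms of \eqref{eq:kappa} reach no output direction missed by the first term.

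\begin{lemma}
\label{lem:range}
For every $\delta\in(0,T)$ and $s\in[0,T]$, we have $\kappa_i^\delta(s)\in\Rset_i$ and $\ran H_{\delta,i}\subseteq\Rset_i=\ran H_i$. Moreover,
\begin{equation}
\norm{H_{\delta,i}-H_i}\le2\norm{h_i^{(d_i)}}_\infty\norm{h_i^{(d_i+1)}}_\infty\,\rho_\delta,
\label{eq:H}
\end{equation}
where $\norm{\cdot}_\infty$ is the maximum norm on $[0,T]$.
\end{lemma}

\begin{IEEEproof}
For $j\ge d_i$, the vector $h_i^{(j)}(s)=Ce^{A(T-s)}(-A)^jb_i$ belongs to $\Rset_i$. This gives the inclusions, also for $\delta=0$. If $H_iy=0$, the analytic function $y^\top h_i^{(d_i)}$ vanishes on a set of positive measure and hence everywhere. Differentiating at $T$ gives $y\perp\Rset_i$. Thus $\ran H_i=\Rset_i$.

For $s\le T-\delta$, Taylor's formula and $\int_0^1|\psi_i|\le1$ give
\[
\norm{\kappa_i^\delta(s)}\le\norm{h_i^{(d_i)}}_\infty,\quad
\norm{\kappa_i^\delta(s)-\kappa_i^0(s)}\le\delta\norm{h_i^{(d_i+1)}}_\infty,
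\]
including at $\delta=0$. Let $K_i$ be the coefficient of $\rho_\delta$ in \eqref{eq:H}. Replacing $\kappa_i^\delta$ by $\kappa_i^0$ changes $H_{\delta,i}$ by at most $K_i\delta$. The derivative of $\kappa_i^0(\kappa_i^0)^\top$ has norm at most $K_i$. By integration by parts, replacing $q_{i,\delta}$ by $q_{i,0}$ then changes the integral by at most $K_i\omega_\delta$.
\end{IEEEproof}

Since $H_i$ is positive definite on $\Rset_i$, it follows for small $\delta$ that
\begin{equation}
\ran H_{\delta,i}=\Rset_i,\quad H_i\preceq2H_{\delta,i},\quad H_{\delta,i}\preceq KH_{\delta,i}^2,
\label{eq:compare}
\end{equation}
and that $H_{\delta,i}^+\to H_i^+$.

\subsection{Output Layers and Limiting Criteria}

Let $\Vset_k:=\sum_{i:d_i\le k}\Rset_i$, with $\Vset_{-1}=\{0\}$. By (A1) and Lemma~\ref{lem:range}, $\Vset_k=\R^r$ for large $k$. Let $a_1<\dots<a_L$ be the integers $k$ for which $\Vset_k\ne\Vset_{k-1}$, and let $r_1,\dots,r_L$ be the corresponding increases in dimension. Define
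\[
d:=a_L,\qquad\Iset_\ell:=\{i:d_i=a_\ell\}\quad(1\le\ell\le L),
\]
and collect the remaining candidates in $\Iset_0$.

An orthogonal change of output coordinates, applied also to $Q$, preserves both objectives. We may therefore assume that $\Vset_{a_\ell}$ is spanned by the first $r_1+\dots+r_\ell$ coordinate vectors. The $\ell$th group of $r_\ell$ coordinates is the $\ell$th \emph{layer}. For this partition, $[X]_{k\ell}$ denotes a block of $X$ and $[X]_\ell$ a block row. By construction,
\begin{equation}
[x]_\ell=0\quad\text{if }x\in\Rset_i\text{ and }a_\ell>d_i.
\label{eq:zero}
\end{equation}
The corresponding block rows and columns of $H_{\delta,i}$ and $H_i$ thus vanish.

For $p\in\R^m$, define $\Lambda(p)$ and $X_\ell(p)$ by
\[
[\Lambda(p)]_{k\ell}:=\sum_{i\in\Iset_\ell}p_i[H_i]_{k\ell},\qquad X_\ell(p):=[\Lambda(p)]_{\ell\ell}.
\]
The matrix $\Lambda(p)$ is block upper triangular by \eqref{eq:zero}. The limiting Gramians and criteria are
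\begin{align*}
\Gamma_V(p)&:=\diag(X_1(p),\dots,X_L(p)),\\
\Gamma_A(p)&:=X_L(p),\\
f_V(p)&:=-\log\det\Gamma_V(p),\\
f_A(p)&:=\tr([Q]_{LL}\Gamma_A(p)^{-1}),
\end{align*}
with value $+\infty$ at singular Gramians. Condition \eqref{eq:old} holds exactly when $L=1$ and $a_1=0$. In that case, $\Gamma_V=\Gamma_A=\Gbar_0$.

\begin{proposition}
\label{prop:scale}
Let $U_\delta:=\diag(\delta^{-a_1}I_{r_1},\dots,\delta^{-a_L}I_{r_L})$. Uniformly over $p\in\Delta_m$,
\begin{align}
U_\delta\Gbar_\delta(p)U_\delta&=\Gamma_V(p)+O(\rho_\delta),\label{eq:sym}\\
\Gbar_\delta(p)U_\delta^2&=\Lambda(p)+O(\rho_\delta).\label{eq:tri}
\end{align}
Moreover, $\Gamma_V(p^\circ)\succ0$, so $p^\circ\in\Dset_\delta$ for all small $\delta$.
\end{proposition}

\begin{IEEEproof}
The $(k,\ell)$ block of $U_\delta\Gbar_{\delta,i}U_\delta$ is $\delta^{2d_i-a_k-a_\ell}[H_{\delta,i}]_{k\ell}$. By \eqref{eq:zero}, it is $O(\delta)$ unless $a_k=a_\ell=d_i$. The same block of $\Gbar_{\delta,i}U_\delta^2$ is $\delta^{2(d_i-a_\ell)}[H_{\delta,i}]_{k\ell}$, which is $O(\delta^2)$ unless $a_\ell=d_i$. Both estimates now follow from \eqref{eq:H}.

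Suppose that $y\in\R^r$ is supported on layer $\ell$ and $X_\ell(p^\circ)[y]_\ell=0$. Then $y^\top H_iy=0$, and hence $y\perp\Rset_i$, for all $i\in\Iset_\ell$. Since also $y\perp\Vset_{a_\ell-1}$, the vector $y\in\Vset_{a_\ell}$ is orthogonal to $\Vset_{a_\ell}$. Thus $y=0$.
\end{IEEEproof}

\section{Short-Duration Limits and Convergence Rates}
\label{sec:limit}

We first collect the estimates needed for the limit theorems. We then treat general allocation sets, refine the result on the simplex, and derive its consequence for finitely many trials.

\subsection{Perturbation Estimates}

In the following standard facts, $M(p)=\sum_ip_iM_i$ with $M_i\succeq0$ and $M(p^\circ)\succ0$. The function $\phi(X)$ is either $-\log\det X$ or $\tr(Q'X^{-1})$ with $Q'\succ0$.
\begin{itemize}
\item[(F1)] The minimizers of $\phi\circ M$ on $\Pset$ form a nonempty set $\{p\in\Pset:M(p)=M^*\}$ with $M^*\succ0$. Indeed, $\phi$ is strictly convex and diverges as bounded matrices approach singularity; see also \cite[Lem.~2]{SatoCAS}.
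\item[(F2)] If $X$, $X'$, and $Q'$ lie between $K^{-1}I$ and $KI$, then $\nabla\phi$ is Lipschitz there and
\[
\ip{\nabla\phi(X)-\nabla\phi(X')}{X-X'}\ge\alpha\norm{X-X'}_{\rm F}^2.
\]
The Lipschitz constant and $\alpha>0$ depend only on $K$ and the dimension, since the Hessian is continuous and positive definite on this compact set.
\item[(F3)] The distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints \cite{Hoffman}.
\item[(F4)] Fix the matrix and cost of a linear program. If it is solvable for right-hand sides $b$ and $b'$, each solution for $b$ is within $K\norm{b-b'}$ of a solution for $b'$, where $K$ is independent of $b$ and $b'$ \cite{MS}.
\end{itemize}
By (F1) and Proposition~\ref{prop:scale}, problem \eqref{eq:problem} has optimizers for all small $\delta$. We denote the optimal set, value, and Gramian of $f_\nu$ on $\Pset$ by $\Sset_\nu$, $f_\nu^*$, and $\Gamma_\nu^*$.

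For the AE-CAS, the gradient of the rescaled objective at an optimizer need not approach $\nabla f_A$. The next lemma therefore admits an error $\zeta$ that is small only where $p_i$ is not too small. For $\zeta=0$, it reduces to the familiar combination of strong convexity with Hoffman's bound, as in \cite{LuoTseng}.

\begin{lemma}
\label{lem:stab}
Let $f:=\phi\circ M$ have optimal set $\Sset$ and value $f^*$ on $\Pset$, and fix $K\ge1$. Suppose that $p\in\Pset$, $\xi,\zeta\in\R^m$, and $\epsilon,\sigma\in[0,1]$ satisfy $M(p)\succeq K^{-1}I$,
\[
\norm{\xi}\le\epsilon,\qquad0\le\zeta_i\le K,\qquad p_i^2\zeta_i\le\sigma^2
\]
for all $i$, and
\begin{equation}
\ip{\nabla f(p)+\xi-\zeta}{p'-p}\ge0\quad\text{for all }p'\in\Pset.
\label{eq:VI}
\end{equation}
Then $f(p)-f^*$ and $\norm{M(p)-M^*}^2$ are $O(\epsilon+\sigma)$. If $\Pset$ is a polytope, then
\[
\dist(p,\Sset)=O(\epsilon+\sigma^{2/3}).
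\]
The constants depend only on $M$, $\phi$, $\Pset$, and $K$.
\end{lemma}

\begin{IEEEproof}
For $\bar p\in\Sset$, set $c_*:=\nabla f(\bar p)$ and $\lambda(x):=\ip{c_*}{x-\bar p}$. Neither depends on the choice of $\bar p$, by (F1), and $\lambda\ge0$ on $\Pset$. Since $p_i\zeta_i\le\sqrt K\sigma$, inequality \eqref{eq:VI} gives
\[
\ip{\nabla f(p)}{p-\bar p}\le\sqrt2\,\epsilon+m\sqrt K\sigma.
\]
The left side is at least $f(p)-f^*$ by convexity. It is also at least $\lambda(p)+\alpha\norm{M(p)-M^*}_{\rm F}^2$ by (F2). This proves the first assertion and shows that $\lambda(p)=O(\epsilon+\sigma)$.

Let $\Pset$ be a polytope. As $\Pset$ is bounded, we may assume that $\epsilon+\sigma$ is small. The face $\Fset:=\{x\in\Pset:\lambda(x)=0\}$ contains $\Sset$, and $\lambda$ has a positive lower bound on the vertices outside $\Fset$. Expanding $p$ over the vertices gives
\[
p=(1-t)w+tw',\quad w\in\Fset,\ w'\in\Pset,\ t=O(\epsilon+\sigma).
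\]
In particular, $0\le t\le1/2$ and $M(w)\succeq(2K)^{-1}I$.

Let $\theta\in[0,1]$ be the least number for which
\[
w=(1-\theta)\bar p+\theta u\quad\text{with }\bar p\in\Sset,\ u\in\Fset,
\]
and fix such $\bar p$ and $u$. As a function of $w\in\Fset$, this number describes the lower boundary of the polytope $\operatorname{conv}((\Sset\times\{0\})\cup(\Fset\times\{1\}))$. It is therefore Lipschitz, and it vanishes on $\Sset$. Together with (F3), this gives
\begin{equation}
\theta\le K_1\norm{M(w)-M^*}_{\rm F}.
\label{eq:theta}
\end{equation}
Since $\dist(p,\Sset)\le\sqrt2(t+\theta)$, it remains to bound $\theta$ when $\theta>0$.

Let $u^\circ$ be the average of the vertices of $\Fset$. For a constant $\tau\in(0,1]$, put $v:=(1-\tau)\bar p+\tau u^\circ\in\Fset$. Using $\ip{c_*}{u-v}=0$, the identity $w-\bar p=\theta(u-\bar p)$, (F2), and \eqref{eq:theta}, we obtain
\begin{align*}
\ip{\nabla f(w)}{u-v}
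&=\theta^{-1}\ip{\nabla f(w)-c_*}{w-\bar p}\\
&\quad-\tau\ip{\nabla f(w)-c_*}{u^\circ-\bar p}\\
&\ge(\alpha K_1^{-2}-\tau K_2)\theta.
\end{align*}
Here $K_2$ does not depend on $\tau$. Fix $\tau$ so that the last coefficient is positive.

Replacing $u$ by $v$ in the decomposition of $p$ gives the point $p'=p+(1-t)\theta(v-u)\in\Pset$. Hence \eqref{eq:VI} yields
\[
\ip{\nabla f(p)}{u-v}\le\sqrt2\,\epsilon+\sum_{i:u_i>v_i}\zeta_i.
\]
If $u_i>v_i$, then $u_i^\circ>0$ and $p_i\ge\theta u_i/2\ge\theta\tau u_i^\circ/2$, so $\zeta_i=O(\sigma^2/\theta^2)$. Finally, $\nabla f(w)=\nabla f(p)+O(t)$. Combining these estimates gives
\[
\theta=O(\epsilon+\sigma+\sigma^2/\theta^2),
\]
and therefore $\theta=O(\epsilon+\sigma^{2/3})$.
\end{IEEEproof}

To bound $p_i^2\zeta_i$, we use a block form of the Stewart--Todd bound on scaled projections \cite{Stewart,Todd}; see also \cite{Forsgren}. The proof adapts Stewart's compactness argument.

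\begin{lemma}
\label{lem:ST}
There is a constant $K$ such that, for all small $\delta$, all $i$, and all $w\ge0$ with $\sum_jw_jH_{\delta,j}\succ0$,
\[
\Bigl\lVert w_iH_{\delta,i}\Bigl(\sum_jw_jH_{\delta,j}\Bigr)^{-1}\Bigr\rVert\le K.
\]
\end{lemma}

\begin{IEEEproof}
Otherwise, there are $\delta_k\to0$, weights $w^k\ge0$, and vectors $y^k$ such that $x_i^k:=w_i^kH_{\delta_k,i}y^k$ satisfy $\sum_i\norm{x_i^k}^2=1$ and $\sum_ix_i^k\to0$. Along a subsequence, $x_i^k\to x_i\in\Rset_i$. Then $\sum_ix_i=0$, and $\mathcal J:=\{i:x_i\ne0\}$ is nonempty. For large $k$, we have $w_i^k>0$ on $\mathcal J$, and \eqref{eq:compare} gives
\[
0=\sum_{i\in\mathcal J}x_i^\top y^k=\sum_{i\in\mathcal J}\frac{x_i^\top H_{\delta_k,i}^+x_i^k}{w_i^k}.
\]
Each numerator tends to $x_i^\top H_i^+x_i>0$, a contradiction.
\end{IEEEproof}

We now fix an optimizer $p=p_{A,\delta}$. With $R:=Q^{1/2}$, define
\begin{align*}
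F&:=\delta^{2d}\phi_A(\Gbar_\delta(p)),&
Y&:=\delta^{2d}\Gbar_\delta(p)^{-1}R,\\
Z_\ell&:=\delta^{a_\ell-d}[Y]_\ell,&
N_i&:=\delta^{d_i-d}H_{\delta,i}Y,
\end{align*}
and $g_i:=\delta^{2(d_i-d)}\tr(Y^\top H_{\delta,i}Y)\ge0$. The gradient of $\delta^{2d}\phi_A\circ\Gbar_\delta$ at $p$ is $-g$. Optimality and the definition of $Y$ give
\begin{gather}
\ip{g}{p'}\le\ip{g}{p}=F\quad\text{for all }p'\in\Pset,\label{eq:opt}\\
R=\sum_ip_i\delta^{d_i-d}N_i.\label{eq:R}
\end{gather}

\begin{lemma}
\label{lem:AE}
The quantities $F$, $g_i$, and $Z_\ell$ are $O(1)$, and
\begin{equation}
p_i^2g_i=O(\delta^{2(d-d_i)}).
\label{eq:pg}
\end{equation}
For $i\in\Iset_0$, we have $N_i=O(\delta)$ and $g_i=O(\delta^2)$. For $i\in\Iset_\ell$ with $\ell\ge1$, and for every $k$,
\begin{align}
[N_i]_k&=[H_i]_{k\ell}Z_\ell+O(\rho_\delta),\label{eq:N}\\
g_i&=\ip{Z_\ell Z_\ell^\top}{[H_i]_{\ell\ell}}+O(\rho_\delta).\label{eq:g}
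\end{align}
\end{lemma}

\begin{IEEEproof}
Proposition~\ref{prop:scale} and $\norm{U_\delta}=\delta^{-d}$ show that $\delta^{2d}\phi_A(\Gbar_\delta(p^\circ))=O(1)$. Hence $F=O(1)$, and \eqref{eq:opt} with $p'=p^\circ$ gives $g_i=O(1)$. The matrix $\sum_{d_i\le a_\ell}H_i$ has range $\Vset_{a_\ell}$, which contains layer $\ell$. Thus \eqref{eq:compare} implies
\[
\norm{[Y]_\ell}_{\rm F}^2\le K\sum_{d_i\le a_\ell}\delta^{2(d-d_i)}g_i=O(\delta^{2(d-a_\ell)}),
\]
that is, $Z_\ell=O(1)$. Again by \eqref{eq:compare},
\[
p_i^2g_i\le K\delta^{2(d-d_i)}\norm{p_i\delta^{2(d_i-d)}H_{\delta,i}Y}_{\rm F}^2.
\]
Lemma~\ref{lem:ST} with $w_j=p_j\delta^{2(d_j-d)}$ bounds the last norm and proves \eqref{eq:pg}.

Let $Y^i$ have block rows $\delta^{d_i-a_k}Z_k$ for $a_k\le d_i$ and zero block rows otherwise. By \eqref{eq:zero},
\[
N_i=H_{\delta,i}Y^i,\qquad g_i=\tr((Y^i)^\top H_{\delta,i}Y^i).
\]
All block rows of $Y^i$ are $O(\delta)$, except that $[Y^i]_\ell=Z_\ell$ when $d_i=a_\ell$. The remaining claims follow from \eqref{eq:H}.
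\end{IEEEproof}

\subsection{General Allocation Sets}

The following theorem removes \eqref{eq:old} from \cite[Thm.~2]{Sato} and quantifies the convergence.

\begin{theorem}
\label{thm:main}
Assume (A1) and (A2), and let $\nu\in\{V,A\}$. Problem \eqref{eq:problem} has optimizers for all small $\delta$, and every choice of them has the following properties.
\begin{enumerate}
\item[(a)] For every compact convex $\Pset$, we have $\dist(p_{\nu,\delta},\Sset_\nu)\to0$ and
\[
\Gamma_\nu(p_{\nu,\delta})=\Gamma_\nu^*+O(\rho_\delta^{1/2}).
\]
The optimal values satisfy
\begin{align*}
\phi_V(\Gbar_\delta(p_{V,\delta}))&=f_V^*-2\sum_\ell a_\ell r_\ell\log\delta+O(\rho_\delta),\\
\phi_A(\Gbar_\delta(p_{A,\delta}))&=\delta^{-2d}\bigl(f_A^*+O(\rho_\delta)\bigr).
\end{align*}
\item[(b)] If $\Pset$ is a polytope, then
\begin{align*}
\dist(p_{V,\delta},\Sset_V)&=O(\rho_\delta),\\
\dist(p_{A,\delta},\Sset_A)&=O(\rho_\delta+\delta^{2/3}).
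\end{align*}
The term $\delta^{2/3}$ can be omitted if $L=1$ or $a_L-a_{L-1}\ge2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Existence was shown above. First let $p=p_{V,\delta}$ and $\widetilde G(x):=U_\delta\Gbar_\delta(x)U_\delta$. Since
\[
\phi_V(\Gbar_\delta(x))=\phi_V(\widetilde G(x))-2\sum_\ell a_\ell r_\ell\log\delta,
\]
the point $p$ maximizes $\det\widetilde G$ on $\Pset$. By \eqref{eq:sym}, $\widetilde G(p)$ is bounded, and comparison with $p^\circ$ bounds its determinant away from zero. Hence
\begin{equation}
\widetilde G(p)\succeq K^{-1}I,\qquad\Gamma_V(p)\succeq K^{-1}I.
\label{eq:Vlow}
\end{equation}
Apply \eqref{eq:sym} at $p$ and at the vertices of $\Delta_m$. It shows that $\phi_V\circ\widetilde G$ and $f_V$ differ at $p$ by $O(\rho_\delta)$, both in value and in gradient. Lemma~\ref{lem:stab}, with $M=\Gamma_V$, $\epsilon=O(\rho_\delta)$, $\zeta=0$, and $\sigma=0$, gives all the rates for $\nu=V$.

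Next let $p=p_{A,\delta}$. By \eqref{eq:zero}, only candidates with $d_i\ge d$ contribute to the last block row of \eqref{eq:R}. Lemma~\ref{lem:AE} therefore gives
\[
[R]_L=X_L(p)Z_L+O(\rho_\delta).
\]
Since $[R]_L[R]_L^\top=[Q]_{LL}$, every unit vector $x\in\R^{r_L}$ satisfies
\[
\sqrt{\lambda_{\min}(Q)}\le\norm{[R]_L^\top x}\le\norm{Z_L}\norm{X_L(p)x}+O(\rho_\delta).
\]
Thus $X_L(p)\succeq K^{-1}I$ and $Z_L=X_L(p)^{-1}[R]_L+O(\rho_\delta)$. It follows that
\begin{equation}
F=\sum_\ell\delta^{d-a_\ell}\tr([R]_\ell^\top Z_\ell)=f_A(p)+O(\rho_\delta).
\label{eq:F}
\end{equation}
By \eqref{eq:g}, we also have $g_i=-\partial_if_A(p)+O(\rho_\delta)$ for $i\in\Iset_L$.

Set $\zeta_i:=g_i$ on $\Iset_1\cup\dots\cup\Iset_{L-1}$ and $\zeta_i:=0$ elsewhere. Because $\partial_if_A=0$ outside $\Iset_L$ and $g_i=O(\delta^2)$ on $\Iset_0$,
\[
-g=\nabla f_A(p)+\xi-\zeta\quad\text{with }\xi=O(\rho_\delta).
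\]
Hence \eqref{eq:opt} is of the form \eqref{eq:VI}. By Lemma~\ref{lem:AE}, the hypotheses of Lemma~\ref{lem:stab} hold for $M=\Gamma_A$ with $\epsilon=O(\rho_\delta)$ and $\sigma=O(\delta^{a_L-a_{L-1}})$, or with $\sigma=0$ if $L=1$. That lemma and \eqref{eq:F} give all the rates for $\nu=A$.

For either criterion, every accumulation point $\bar p$ of the optimizers satisfies $\Gamma_\nu(\bar p)=\Gamma_\nu^*$. It lies in $\Sset_\nu$ by (F1), and compactness gives $\dist(p_{\nu,\delta},\Sset_\nu)\to0$.
\end{IEEEproof}

We can now extend the recovery result \cite[Cor.~1]{Sato} to balanced waveforms.

\begin{corollary}
\label{cor:recover}
Assume (A1) and uniform timing. Suppose that all waveforms have the same order $d$ and the same value of $|\mu_{id}|$. Then $\Sset_\nu$ is the optimal set of the original CAS for $(A,A^dB_0,C)$, with weight $Q$ when $\nu=A$. If $\Pset$ is a polytope, then $\dist(p_{\nu,\delta},\Sset_\nu)=O(\delta)$. If $C=I_n$, then $\Sset_V$ is also the optimal set of the original V-CAS for $(A,B_0,I_n)$.
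\end{corollary}

\begin{IEEEproof}
Here $L=1$ and $\kappa_i^0(s)=\mu_{id}Ce^{A(T-s)}(-A)^db_i$. Thus $\Gamma_\nu(p)$ is a fixed positive multiple of the original Gramian for $(A,A^dB_0,C)$, and Theorem~\ref{thm:main} applies. For $C=I_n$, that Gramian is $A^dW(p,T)(A^d)^\top$. It is nonsingular at $p^\circ$, so $\det A^d\ne0$. The two determinants therefore differ by a positive constant factor.
\end{IEEEproof}

\subsection{Layerwise Allocations on the Simplex}

Let $\Pset=\Delta_m$, and let $\Pi_\ell$ be the set of allocations supported on $\Iset_\ell$. The limiting set $\Sset_A$ is contained in $\Pi_L$. It therefore says nothing about the relative sizes of the vanishing probabilities assigned to the other layers.

To describe them, we define a recursion. For $\ell=L,L-1,\dots,1$, set
\begin{equation}
\begin{aligned}
E_\ell&:=[R]_\ell-\sum_{k>\ell}[\Lambda(\pi^k)]_{\ell k}X_k(\pi^k)^{-1}E_k,\\
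Q_\ell&:=E_\ell E_\ell^\top,\\
\pi^\ell&\in\argmin_{\pi\in\Pi_\ell,\ X_\ell(\pi)\succ0}\tr(Q_\ell X_\ell(\pi)^{-1}),
\end{aligned}
\label{eq:cascade}
\end{equation}
and let $J_\ell>0$ be the minimum. By induction, $E_\ell=[\,0\ \ I_{r_\ell}\ \ *\,]R$. Hence
\begin{equation}
Q_\ell\succeq\lambda_{\min}(Q)I,
\label{eq:Qlow}
\end{equation}
and each step has a solution. We call any resulting family $(\pi^\ell,J_\ell)_{\ell=1}^L$ a \emph{cascade solution}.

Steering a higher layer also displaces the lower ones. The matrix $Q_\ell$ is the second moment of the target that remains in layer $\ell$ after these displacements are subtracted. For fixed weights, this back substitution is akin to the layered least squares of Vavasis and Ye \cite{VY}. Here the weights are optimized as well.

The matrix $Q_\ell$ can depend on the minimizers chosen in earlier steps. We therefore need an error bound that is uniform in the weight matrix.

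\begin{lemma}
\label{lem:uniform}
Let $M(z)=\sum_iz_iM_i$ with $M_i\succeq0$, and fix $K\ge1$. Suppose that $z\ge0$, $\norm z\le K$, $M(z)\succeq K^{-1}I$, and $K^{-1}I\preceq Q'\preceq KI$. Suppose also that $\Omega:=M(z)^{-1}Q'M(z)^{-1}$ satisfies
\[
\ip{\Omega}{M_i}\le1+\epsilon\ \text{ for all }i,\quad
\ip{\Omega}{M_i}\ge1-\epsilon\ \text{ if }z_i>0.
\]
If $\epsilon\ge0$ is sufficiently small, then $z$ is within $O(\epsilon)$ of a minimizer of
\begin{equation}
\tr(Q'M(x)^{-1})+\one^\top x,\qquad x\ge0,\ M(x)\succ0.
\label{eq:penalized}
\end{equation}
The threshold and the constant depend only on $M$ and $K$.
\end{lemma}

\begin{IEEEproof}
For an index set $\mathcal J$, let $\mathcal W_{\mathcal J}$ be the polyhedron of symmetric matrices $\Omega'$ such that $\ip{\Omega'}{M_i}\le1$ for all $i$, with equality on $\mathcal J$. If it is empty, the least possible maximum violation of these constraints is positive, since it is the attained value of a linear program. There are finitely many sets $\mathcal J$. For small $\epsilon$, the polyhedron for $\mathcal J=\{i:z_i>0\}$ is therefore nonempty. By (F3), it contains a matrix $\Omega'=\Omega+O(\epsilon)$.

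The sublevel sets of \eqref{eq:penalized} are compact, so it has a minimizer $z^*$. Comparison with $z$ bounds $z^*$ and $M(z^*)^{-1}$ in terms of $M$ and $K$. By optimality, $\Omega^*:=M(z^*)^{-1}Q'M(z^*)^{-1}$ satisfies $\ip{\Omega^*}{M_i}\le1$, with equality if $z_i^*>0$. For $\Xi:=M(z)-M(z^*)$, we obtain
\[
\ip{\Omega'}{\Xi}\ge\one^\top z-\one^\top z^*\ge\ip{\Omega^*}{\Xi}.
\]
Now (F2) gives
\[
\alpha\norm{\Xi}_{\rm F}^2\le\ip{\Omega^*-\Omega}{\Xi}\le\ip{\Omega'-\Omega}{\Xi},
\]
so $\Xi=O(\epsilon)$.

Every $x\ge0$ with $M(x)=M(z)$ satisfies $\one^\top x\ge\ip{\Omega'}{M(z)}=\one^\top z$. Thus $z$ solves the linear program
\[
\min\{\one^\top x:x\ge0,\ M(x)=X\}
\]
for $X=M(z)$. By (F4), it is within $O(\epsilon)$ of a solution for $X=M(z^*)$. Every such solution minimizes \eqref{eq:penalized}.
\end{IEEEproof}

\begin{theorem}
\label{thm:simplex}
Assume (A1), (A2), and $\Pset=\Delta_m$. For all small $\delta$, every optimizer of \eqref{eq:problem} vanishes on $\Iset_0$. Moreover, the following statements hold.
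\begin{enumerate}
\item[(a)] For each $p_{V,\delta}$, there are maximizers $\pi^\ell$ of $\det X_\ell$ on $\Pi_\ell$ such that
\[
(p_{V,\delta})_i=\frac{r_\ell}{r}\,\pi_i^\ell+O(\rho_\delta),\qquad i\in\Iset_\ell.
\]
\item[(b)] For each $p_{A,\delta}$, there is a cascade solution with $J_\ell\asymp1$ such that
\[
(p_{A,\delta})_i=\delta^{d-a_\ell}\biggl(\sqrt{\frac{J_\ell}{J_L}}\,\pi_i^\ell+O(\rho_\delta)\biggr),\quad i\in\Iset_\ell.
\]
In particular, $\dist(p_{A,\delta},\Sset_A)=O(\rho_\delta)$.
\end{enumerate}
Here $1\le\ell\le L$. If the layer problems have several solutions, the solutions in (a) and (b) may depend on $\delta$ and on the optimizer.
\end{theorem}

\begin{IEEEproof}
For $p=p_{V,\delta}$, optimality on the simplex gives
\[
\tr\bigl(\widetilde G(p)^{-1}U_\delta\Gbar_{\delta,i}U_\delta\bigr)=r\quad\text{if }p_i>0.
\]
For $i\in\Iset_0$, the left side is $O(\rho_\delta)$ by \eqref{eq:sym} and \eqref{eq:Vlow}, so $p_i=0$. If an allocation equals $w_\ell\pi^\ell$ on $\Iset_\ell$, with $\pi^\ell\in\Pi_\ell$, then its value under $f_V$ is
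\[
-\sum_\ell\bigl(r_\ell\log w_\ell+\log\det X_\ell(\pi^\ell)\bigr).
\]
This is minimal exactly when $w_\ell=r_\ell/r$ and each $\pi^\ell$ maximizes $\det X_\ell$. Theorem~\ref{thm:main}(b) now proves (a).

Let $p=p_{A,\delta}$. By \eqref{eq:opt},
\begin{equation}
g_i\le F\ \text{ for all }i,\qquad g_i=F\ \text{ if }p_i>0.
\label{eq:KKT}
\end{equation}
Since $f_A^*=J_L$, Theorem~\ref{thm:main}(a) gives $F=J_L+O(\rho_\delta)$. On $\Iset_0$ we have $g_i=O(\delta^2)$, and hence $p_i=0$.

Set $z_i:=\sqrt F\,\delta^{d_i-d}p_i$. By \eqref{eq:KKT} and \eqref{eq:pg},
\[
z_i^2=\delta^{2(d_i-d)}p_i^2g_i=O(1).
\]
Let $\widehat Z=O(1)$ have block rows $\widehat Z_\ell:=Z_\ell/\sqrt F$. Equations \eqref{eq:R} and \eqref{eq:N} give
\begin{equation}
R=\Lambda(z)\widehat Z+O(\rho_\delta).
\label{eq:system}
\end{equation}
As $R$ is nonsingular and $\widehat Z$ is bounded, $\Lambda(z)$ has a bounded inverse. The diagonal blocks of this inverse are $X_\ell(z)^{-1}$, so $X_\ell(z)\succeq K^{-1}I$ for every $\ell$.

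Let $z^\ell$ agree with $z$ on $\Iset_\ell$ and vanish elsewhere. We construct a cascade solution by downward induction so that
\begin{equation}
X_\ell(z)\widehat Z_\ell=E_\ell+O(\rho_\delta),\quad
z^\ell=\sqrt{J_\ell}\,\pi^\ell+O(\rho_\delta).
\label{eq:induct}
\end{equation}
Suppose that this holds for all $k>\ell$. Block row $\ell$ of \eqref{eq:system} reads
\[
X_\ell(z)\widehat Z_\ell=[R]_\ell-\sum_{k>\ell}P_{\ell k}(z^k)X_k(z)\widehat Z_k+O(\rho_\delta),
\]
where $P_{\ell k}(x):=[\Lambda(x)]_{\ell k}X_k(x)^{-1}$. The map $P_{\ell k}$ is invariant under positive scaling of $x$. It is bounded and Lipschitz on bounded sets where $X_k(x)\succeq(2K)^{-1}I$. Thus $P_{\ell k}(z^k)=P_{\ell k}(\pi^k)+O(\rho_\delta)$, and the first relation in \eqref{eq:induct} follows from \eqref{eq:cascade}.

That relation shows that $Q_\ell=O(1)$ and
\[
\Omega:=X_\ell(z)^{-1}Q_\ell X_\ell(z)^{-1}=\widehat Z_\ell\widehat Z_\ell^\top+O(\rho_\delta).
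\]
By \eqref{eq:g}, $\ip{\Omega}{[H_i]_{\ell\ell}}=g_i/F+O(\rho_\delta)$ for $i\in\Iset_\ell$. In view of \eqref{eq:Qlow} and \eqref{eq:KKT}, Lemma~\ref{lem:uniform} applies to the matrices $[H_i]_{\ell\ell}$, $i\in\Iset_\ell$, with $Q'=Q_\ell$ and $\epsilon=O(\rho_\delta)$.

At $x=t\pi$ with $t>0$ and $\pi\in\Pi_\ell$, the objective \eqref{eq:penalized} equals $t^{-1}\tr(Q_\ell X_\ell(\pi)^{-1})+t$. Its minimizers are therefore the vectors $\sqrt{J_\ell}\,\pi^\ell$ with $\pi^\ell$ optimal in \eqref{eq:cascade}. This gives the second relation in \eqref{eq:induct} and completes the induction.

Finally, $\sqrt{J_\ell}=\one^\top z^\ell+O(\rho_\delta)\asymp1$, because $z$ is bounded and $X_\ell(z)\succeq K^{-1}I$. Substituting \eqref{eq:induct} and $F=J_L+O(\rho_\delta)$ into $p_i=\delta^{d-d_i}z_i/\sqrt F$ proves the expansion in (b). The distance bound follows from $\pi^L\in\Sset_A$.
\end{IEEEproof}

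\subsection{Accuracy over Finitely Many Trials}

For a target $\eta$, let $\bar D_N$ be the average of $N$ independent copies of \eqref{eq:D}. With $\E_\eta[\eta\eta^\top]=Q$, define
\[
\mathcal E_\delta(p):=\E_\eta\E_p\norm{\bar D_N-\eta}^2.
\]
The AE-CAS minimizes an upper bound on this error \cite[Thm.~1]{Sato}. With several layers, the error itself favors the V-CAS by an unbounded factor.

\begin{corollary}
\label{cor:mse}
Assume (A1) and (A2). For every $\Pset$, each trial under $p_{V,\delta}$ satisfies $\norm D\le K\norm\eta$, and $\mathcal E_\delta(p_{V,\delta})=O(1/N)$. If $\Pset=\Delta_m$ and $L\ge2$, then
\[
\mathcal E_\delta(p_{A,\delta})\asymp\frac{\delta^{-(a_L-a_1)}}{N}.
\]
The constants do not depend on $N$.
\end{corollary}

\begin{IEEEproof}
Independence and $\E_p[D]=\eta$ give
\[
N\mathcal E_\delta(p)=\E_\eta\E_p\norm D^2-\tr Q.
\]
At $p=p_{V,\delta}$, the block triangular matrix $\Lambda(p)$ has a bounded inverse by \eqref{eq:Vlow}. By \eqref{eq:tri}, so does $\Gbar_\delta(p)U_\delta^2$. Equation \eqref{eq:D} can be written as
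\[
D=\kappa_i^\delta(s)\bigl(\delta^{2d_i}U_\delta^2\kappa_i^\delta(s)\bigr)^\top\bigl(\Gbar_\delta(p)U_\delta^2\bigr)^{-1}\eta.
\]
The vector $\delta^{2d_i}U_\delta^2\kappa_i^\delta(s)$ is bounded by \eqref{eq:zero}. This proves the assertions for the V-CAS.

At $p=p_{A,\delta}$,
\[
\E_\eta\E_p\norm D^2=\sum_ip_i\delta^{4(d_i-d)}\int_0^Tq_{i,\delta}\norm{\kappa_i^\delta(\kappa_i^\delta)^\top Y}_{\rm F}^2\dd s.
\]
The integral is at most $K\tr(Y^\top H_{\delta,i}Y)$ because $\kappa_i^\delta$ is bounded. By Jensen's inequality and \eqref{eq:compare}, it is at least $\norm{H_{\delta,i}Y}_{\rm F}^2\ge K^{-1}\tr(Y^\top H_{\delta,i}Y)$. Using \eqref{eq:KKT} and Theorem~\ref{thm:simplex}(b), we conclude that
\[
\E_\eta\E_p\norm D^2\asymp\sum_ip_ig_i\delta^{2(d_i-d)}\asymp\sum_\ell\delta^{a_\ell-d}\asymp\delta^{a_1-a_L}.
\]
For $L\ge2$, this dominates $\tr Q$.
\end{IEEEproof}

\section{Examples}
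\label{sec:examples}

We take $A=-I_n$ and $C=Q=I_n$, with uniform timing unless stated otherwise. Then
\[
\Gbar_{\delta,i}=\chi_\delta\Psi_i(\delta)^2b_ib_i^\top,\qquad
\Psi_i(\delta):=\int_0^1e^{\delta v}\psi_i(v)\dd v,
\]
where the common factor $\chi_\delta>0$ does not affect the optimizers. The rectangular waveform $\psi=1$ has order zero. The biphasic waveform $\psi(v)=\operatorname{sign}(1/2-v)$ has order one. Its value of $|\Psi|$ is $\vartheta:=\tanh(\delta/4)$ times that of the rectangular waveform.

\emph{1) Coupling between layers.}
Let $n=2$ and $\Pset=\Delta_2$. Apply the rectangular waveform along $b_1=e_1$ and the biphasic waveform along $b_2=ce_1+e_2$, where $c\in\R$. Then $(a_1,a_2)=(0,1)$, so \eqref{eq:old} fails. The V-CAS is $(1/2,1/2)$. The average-energy objective is proportional to $(1+c^2)/p_1+1/(\vartheta^2p_2)$, whence
\[
(p_{A,\delta})_1=\frac{\sqrt{1+c^2}}{4}\,\delta+O(\delta^2).
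\]
The recursion \eqref{eq:cascade} gives $Q_1=1+c^2$ and $J_1/J_2=(1+c^2)/16$, in agreement. Using $[Q]_{11}=1$ in place of $Q_1$ would give the wrong leading coefficient for $c\ne0$.

\emph{2) The rate $\rho_\delta$ is attained.}
Let $B_0=[e_1\ \ e_2\ \ e_1+e_2]$, $\Pset=\Delta_3$, $\psi_1=\psi_2=1$, and $\psi_3(v)=\sqrt3v$. These are the directions and mixed waveforms of \cite[Sec.~IV]{Sato}. The relative gain of the third candidate is
\[
\gamma:=\Psi_3^2/\Psi_1^2=3/4+\delta/4+O(\delta^2).
\]
The matrices $b_ib_i^\top$ are linearly independent. Both optimizers are therefore unique and, by symmetry, have $p_1=p_2$. Minimizing over $p_3$ gives, with $u:=\sqrt{4\gamma-1}$,
\[
(p_{V,\delta})_3=\frac{2\gamma-1}{4\gamma-1},\qquad(p_{A,\delta})_3=\frac{u-1}{u^2+u}.
\]
Both expressions have positive derivative at $\gamma=3/4$, so both allocation errors are $\asymp\delta$.

Now mix $q_{3,\delta}$ with the uniform density on $[0,T/2]$, giving the latter weight $\sqrt\delta$. The same formulas hold with a relative gain satisfying $3/4-\gamma\asymp\sqrt\delta\asymp\omega_\delta$. The dependence on $\omega_\delta$ is thus also sharp.

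\emph{3) The rate $\delta^{2/3}$ is attained.}
Let $B_0=I_3$, with $\psi_1$ rectangular and $\psi_2,\psi_3$ biphasic, and let
\[
\Pset=\{(3t,\ 1/3+t,\ 2/3-4t):0\le t\le1/6\}.
\]
The average-energy objective is proportional to
\[
\frac{\vartheta^2}{3t}+\frac1{1/3+t}+\frac1{2/3-4t}.
\]
The sum of the last two terms is proportional to $f_A$. It is strictly convex, with derivative $162t+O(t^2)$. Hence $\Sset_A=\{(0,1/3,2/3)\}$, and the optimal $t$ tends to zero. Stationarity gives $\vartheta^2/(3t^2)=162t+O(t^2)$, so
\[
(p_{A,\delta})_1=(\delta^2/288)^{1/3}(1+o(1)).
\]

\emph{4) Polyhedrality is needed in Theorem~\ref{thm:main}(b).}
Let $n=2$, $B_0=[e_1\ \ e_1\ \ e_2]$, $\psi_1(v)=\sqrt3v$, and $\psi_2(v)=\psi_3(v)=\sqrt3(1-v)$. For an integer $j\ge2$, take
\[
\Pset=\{p\in\Delta_3:p_3+p_1^j\le1/2\}.
\]
Put $u:=1/2-p_3\ge p_1^j$ and $\beta:=\Psi_1^2/\Psi_2^2-1=2\delta/3+O(\delta^2)$. The determinant is proportional to
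\[
1/4-u^2+\beta p_1(1/2-u).
\]
The unique limiting V-CAS is $(0,1/2,1/2)$, so the optimal $p_1$ tends to zero. The determinant decreases in $u$, which forces $u=p_1^j$. Along this curve its derivative at $p_1=0$ is positive, so the optimizer satisfies
\[
2jp_1^{2j-1}=\beta\bigl(1/2-(j+1)p_1^j\bigr).
\]
Since $\Gamma_V(p)$ is proportional to $\diag(1/2+u,1/2-u)$, we obtain
\begin{align*}
\dist(p_{V,\delta},\Sset_V)&\asymp\delta^{1/(2j-1)},\\
\norm{\Gamma_V(p_{V,\delta})-\Gamma_V^*}&\asymp\delta^{j/(2j-1)}.
\end{align*}
As $j$ is arbitrary, no positive power of $\delta$ bounds the V-CAS error for all compact convex sets. For $\nu=V$, the exponent $1/2$ in Theorem~\ref{thm:main}(a) cannot be increased either.

\section{Conclusion}
\label{sec:conclusion}

Under (A1) and (A2), waveform-based CASs approach the optimal sets of explicit limiting problems for arbitrary waveforms, with sharp rates on polytopes. On the simplex, the V-CAS divides the trials among the output layers in proportion to their dimensions, to leading order. The AE-CAS gives layer $\ell$ a share of order $\delta^{a_L-a_\ell}$. When there are several layers, the lower ones are steered through rare, large responses, and the finite-trial error diverges.

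Our estimates concern fixed data and are not uniform as a leading waveform moment tends to zero. They do not identify which limiting optimizer is selected when there are several. The layerwise expansion of the AE-CAS on constrained allocation sets also remains open.

\begin{thebibliography}{99}
\bibitem{SatoCAS} K. Sato, ``Controllability allocation scores for targeted network intervention,'' arXiv:2510.13354.
\bibitem{SatoTerasaki} K. Sato and S. Terasaki, ``Controllability scores for selecting control nodes of large-scale network systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~7, 2024.
\bibitem{Sato} K. Sato, ``Operational interpretation of controllability allocation scores via randomized interventions,'' arXiv:2611.12089, 2026.
\bibitem{Merrill} D. R. Merrill, M. Bikson, and J. G. R. Jefferys, ``Electrical stimulation of excitable tissue: Design of efficacious and safe protocols,'' \emph{J. Neurosci. Methods}, vol.~141, pp.~171--198, 2005.
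\bibitem{Umezu} K. Umezu and K. Sato, ``Infinite-horizon controllability scores for linear time-invariant systems,'' arXiv:2601.10260, 2026.
\bibitem{TZ} E. Tr\'elat and E. Zuazua, ``Two-term small-time spectral expansions for controllability Gramians,'' arXiv:2609.37077, 2026.
\bibitem{Inoue} D. Inoue and K. Sato, ``Controllability allocation scores for linear infinite-dimensional systems,'' arXiv:2610.28205, 2026.
\bibitem{Yamada} R. Yamada and K. Sato, ``Robustness of controllability scores for stable linear network systems,'' arXiv:2611.13645, 2026.
\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp.~263--265, 1952.
\bibitem{MS} O. L. Mangasarian and T.-H. Shiau, ``Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems,'' \emph{SIAM J. Control Optim.}, vol.~25, pp.~583--595, 1987.
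\bibitem{LuoTseng} Z.-Q. Luo and P. Tseng, ``On the linear convergence of descent methods for convex essentially smooth minimization,'' \emph{SIAM J. Control Optim.}, vol.~30, pp.~408--425, 1992.
\bibitem{Stewart} G. W. Stewart, ``On scaled projections and pseudoinverses,'' \emph{Linear Algebra Appl.}, vol.~112, pp.~189--193, 1989.
\bibitem{Todd} M. J. Todd, ``A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm,'' \emph{Oper. Res.}, vol.~38, pp.~1006--1018, 1990.
\bibitem{Forsgren} A. Forsgren and G. Sporre, ``On weighted linear least-squares problems related to interior methods for convex quadratic programming,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~23, pp.~42--56, 2001.
\bibitem{VY} S. A. Vavasis and Y. Ye, ``A primal-dual interior point method whose running time depends only on the constraint matrix,'' \emph{Math. Program.}, vol.~74, pp.~79--120, 1996.
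\end{thebibliography}
\end{document}
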